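# Higher-Order Smoothness of Schatten Norms and Sliding Windows without Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sliding-window row-order model, a matrix arrives one row at a time and only the most recent rows count. Krauthgamer and Sapir converted every one-pass $(1+\epsilon)$-approximation of the Schatten $p$-norm to this model with space overhead $\tilde O(\epsilon^{-\max\{1,p/2\}})$, and asked whether the overhead can be avoided. We give a black-box reduction whose overhead is polylogarithmic for every even $p$, and $\tilde O(1/\epsilon)$ for every other $p>2$, whenever the one-pass bound is polynomial in $1/\epsilon$ with exponent at least $2$. For example, the space for the Schatten $4$-norm drops from $\tilde O(\epsilon^{-4})$ to the near-optimal $\tilde O(\epsilon^{-2})$. For every $p>0$ and rows of length $m$, we also give a direct algorithm that matches the $\tilde O(m^2)$ cost of storing one Gram matrix, as long as $\epsilon\ge m^{-1/\max\{p,2\}}$.

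*Keywords:* Sliding-window streams, Matrix streams, Schatten norms, Polynomial interpolation

## 1. Introduction

A matrix that is too large to store can often still be read once, row after row. This is the row-order model. When old rows lose their relevance, the object of interest is the matrix $A\in\mathbb R^{n\times m}$ formed by the $n$ latest rows, called the window [8]. We study the memory needed to estimate its *Schatten $p$-norm*
$$\|A\|_{S_p}=\Big(\sum_i\sigma_i^p\Big)^{1/p},$$
where $\sigma_i$ are the singular values of $A$ and $p>0$.

Krauthgamer and Reitblat [13] obtained a $(\sqrt2+\epsilon)$-approximation for this problem. Krauthgamer and Sapir [14] improved the factor to $1+\epsilon$ by showing that the smooth histograms of Braverman and Ostrovsky [5] apply. Their reduction multiplies the one-pass space by a power of $1/\epsilon$ that grows with $p$, and they left open whether this is necessary. For frequency moments of vectors, Woodruff and Zhou [19] removed the analogous overhead using purpose-built difference estimators (see also [9]). We remove it for even Schatten norms, using the one-pass algorithm only as a black box.

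Throughout, $p$ is fixed and $0<\epsilon\le1/2$. Entries are integers, and their magnitudes, $m$ and $1/\epsilon$ are at most $\mathrm{poly}(n)$. Constants may depend on $p$, logarithms are in base $2$, and $\tilde O$ hides a factor $\log^{O(1)}n$. A $(1+\epsilon)$-approximation of $x$ is a number in $[x,(1+\epsilon)x]$. The stream is fixed in advance, and an algorithm must succeed with probability $2/3$ at any given time. The median of $O(\log(1/\delta))$ copies then fails with probability at most $\delta$. We bound only space, which includes stored random bits.

### 1.1. Technical Contribution

The result that we improve is the following.

**Theorem 1.1** ([14, Section 1.2]). *If a one-pass algorithm $\Lambda$ gives a $(1+\epsilon)$-approximation of the Schatten $p$-norm in row-order streams using $g(\epsilon)$ bits, then there is a sliding-window $(1+2\epsilon)$-approximation using $\tilde O(\epsilon^{-\max\{1,p/2\}}g(\epsilon))$ bits.*

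The overhead counts instances of $\Lambda$, each of which reads a different suffix of the stream. We run $\Lambda$ on random subsets of the rows instead, so that each instance carries information about many suffixes. The starting point is that for even $p$, the $p$-th power of the norm of a subset of the rows $a_j$ equals $\operatorname{Tr}(\sum_j\lambda_ja_ja_j^\top)^{p/2}$. This is a polynomial of degree $p/2$ in the indicator vector $\lambda$ of the subset. Our first proposition estimates such a polynomial on any suffix from its value on one random set.

**Proposition 1.2.** *For all integers $h,d\ge1$ there is a random seed $\omega$ of $O(dh^2)$ bits that defines a set $S_\omega\subseteq[2^h]$ and real weights $K_\omega(s)$, $s\in[2^h]$, as follows. For every $s$ and every polynomial $P$ of degree at most $d$ in $2^h$ variables,*
$$\mathbb E\big[K_\omega(s)\,P(\mathbf 1_{S_\omega})\big]=P(\mathbf 1_{\{s,\dots,2^h\}})\qquad\text{and}\qquad\mathbb E\,K_\omega(s)^2\le4(4h)^{2d}.$$

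The case $d=1$ resembles the dyadic random subset sums of Gilbert et al. [11]. The weight is built from a likelihood ratio truncated to low degree, a device also used in causal inference [7].

For other $p$ the function is not a polynomial, but it is close to one.

**Proposition 1.3.** *Let $q>0$. For every positive semidefinite (PSD) matrix $Z$ there is a polynomial $P_Z$ of degree at most $\lfloor q\rfloor$ in the entries of $X$, such that for all PSD $X$,*
$$0\le\operatorname{Tr}(Z+X)^q-P_Z(X)\le\operatorname{Tr}X^q.$$

We apply this with $q=p/2$, as a higher-order form of smoothness. A smooth histogram ignores a stretch of rows, which is safe if the stretch has about an $\epsilon^{p/2}$ fraction of $\|A\|_{S_p}^p$. Interpolating over the stretch is safe already for a fraction of about $\epsilon$. For $q<1$ the proposition is the Rotfel'd–McCarthy inequality, and Potapov and Sukochev [15] proved Taylor expansions of this order without assuming positivity. We need a bound that is uniform in $Z$ and in the dimension, and give a short direct proof.

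The last ingredient handles the bias of $\Lambda$. We need to average about $\epsilon^{-2}$ random sets, and cannot afford accuracy $\epsilon$ on each. We therefore telescope over a sequence of accuracies. This is the multilevel Monte Carlo method [12], recently brought to streaming and distributed norm estimation by Woodruff, Xie and Zhou [18].

### 1.2. Main Results

For a space bound $g\ge1$, define
$$g^*(\epsilon)=\sup_{\epsilon\le\eta\le1}(\eta/\epsilon)^2g(\eta).$$
If $g(\eta)=D\eta^{-b}$, then $g^*(\epsilon)=D\epsilon^{-\max\{b,2\}}$.

**Theorem 1.4.** *Let $p\ge2$. Set $\kappa=1$ if $p$ is an even integer, and $\kappa=1/\epsilon$ otherwise. Suppose that for every $0<\eta\le1$, a one-pass algorithm $\Lambda$ gives a $(1+\eta)$-approximation of the Schatten $p$-norm of streams of at most $2n$ rows using $g(\eta)$ bits. Then there are sliding-window $(1+\epsilon)$-approximation algorithms with each of the following space bounds, where $C$ is a constant.*

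1. $O\big(\kappa\,g^*(\epsilon/L^C)\,L^C\log^2n\big)$ *bits, for* $L=\log n$.
2. $O\big(\kappa\,g^*(\epsilon/L^C)\,L^C\log^2n+\epsilon^{-p/2}\log^2n\big)$ *bits, for* $L=\log(2/\epsilon)$.

*In particular, if $g(\eta)=D\eta^{-b}$ for a constant $b\ge2$, the space is $\tilde O(g(\epsilon))$ for even $p$ and $\tilde O(g(\epsilon)/\epsilon)$ for all other $p>2$.*

The second bound avoids a power of $\log n$ that depends on $p$, and its additive term is already present in [14]. Some condition on $g$ is needed for a polylogarithmic overhead. For $m=1$ and entries in $\{0,1\}$, one counter solves the one-pass problem exactly, whereas sliding windows require $\Omega(1/\epsilon)$ bits for $\epsilon\ge n^{-1/2}$ [8].

The reduction never buffers a row, and it runs $\Lambda$ only on subsequences of $2n$ consecutive rows. Hence it also applies to *sparse* inputs, where each row and column of every window has $O(1)$ non-zero entries. For even $p\ge4$ and $n\geq m$, the one-pass algorithms of [2, 4], in the form stated in [14], use $\tilde O(\epsilon^{-2}m^{2-8/p})$ bits in general. For sparse matrices they use $\tilde O(\epsilon^{-b}m^{1-1/\lceil p/4\rceil})$ bits, for a constant $b$. This gives the following.

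**Corollary 1.5.** *For even $p\ge4$, the Schatten $p$-norm has a sliding-window $(1+\epsilon)$-approximation using $\tilde O(\epsilon^{-2}m^{2-8/p})$ bits. For sparse inputs, $\tilde O(\epsilon^{-\max\{b,2\}}m^{1-1/\lceil p/4\rceil})$ bits suffice.*

For $p=4$ the bound is $\tilde O(\epsilon^{-2})$. This is optimal up to polylogarithmic factors when $m,n\ge\epsilon^{-2}$, because standard basis rows encode the second frequency moment, which requires $\Omega(\epsilon^{-2})$ bits [17].

When $p$ is not even, we know of no one-pass algorithm for general matrices that is polynomially better than storing $A^\top A$. For linear sketches and turnstile streams, Yang [20] showed that near-quadratic space is necessary. Our second theorem attains this benchmark in sliding windows.

**Theorem 1.6.** *For every $p>0$, the Schatten $p$-norm has a sliding-window $(1+\epsilon)$-approximation using $\tilde O(m^2+\epsilon^{-2}m^{2-2/\max\{p,2\}})$ bits. This is $\tilde O(m^2)$ for $\epsilon\ge m^{-1/\max\{p,2\}}$.*

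Table 1 compares the bounds. We do not know whether a black-box reduction can have polylogarithmic overhead when $p$ is not even.

**Table 1.** Space in bits, up to polylogarithmic factors. The bound of [3] comes from a spectral approximation and also depends logarithmically on a condition number.

| Case | One pass | Sliding window, previous | Sliding window, new |
|---|---|---|---|
| even $p\ge4$ | $\epsilon^{-2}m^{2-8/p}$ | $\epsilon^{-2-p/2}m^{2-8/p}$ [14] | $\epsilon^{-2}m^{2-8/p}$ |
| even $p\ge4$, sparse | $\epsilon^{-b}m^{1-1/\lceil p/4\rceil}$ | $\epsilon^{-b-p/2}m^{1-1/\lceil p/4\rceil}$ [14] | $\epsilon^{-\max\{b,2\}}m^{1-1/\lceil p/4\rceil}$ |
| $p$ not even | $m^2$ | $\epsilon^{-\max\{1,p/2\}}m^2$ [14], $\epsilon^{-2}m^2$ [3] | $m^2+\epsilon^{-2}m^{2-2/\max\{p,2\}}$ |

## 2. Interpolation of Suffixes from a Random Set

This section proves Proposition 1.2. The random set is defined by a binary tree, in which every suffix is a union of few subtrees.

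*Proof of Proposition 1.2.* Identify $[2^h]$ with the leaves of a complete binary tree of depth $h$. Let $\theta$ be the power of two in $(\frac1{8h},\frac1{4h}]$. Give each node $v$ a label $\omega_v\in\{0,1,*\}$, with probabilities $\theta,\theta,1-2\theta$ respectively, and assume for now that the labels are independent. A leaf belongs to $S_\omega$ if the first label other than $*$ on its path from the root exists and equals $1$.

Fix a leaf $s$. Let $\mathcal A$ be the event that its $h$ proper ancestors are all labeled $*$, so $\Pr[\mathcal A]=(1-2\theta)^h\ge\frac12$. Let $u_0=s$, and let $u_1,\dots,u_h$ be the children of these ancestors that are off the path to $s$. The subtrees of $u_0,\dots,u_h$ partition the leaves. Set $y_i=1$ if the leaves of the subtree of $u_i$ lie in $\{s,\dots,2^h\}$, and $y_i=0$ if they lie in $\{1,\dots,s-1\}$. Define
$$\xi_i=\frac{\mathbf 1[\omega_{u_i}=y_i]}{\theta}-1,\qquad K_\omega(s)=\frac{\mathbf 1[\mathcal A]}{\Pr[\mathcal A]}\sum_{I\subseteq\{0,\dots,h\},\ |I|\le d}\ \prod_{i\in I}\xi_i .$$
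The $\xi_i$ are independent of each other and of $\mathcal A$, with $\mathbb E\xi_i=0$ and $\mathbb E\xi_i^2\le8h$. The products are therefore orthogonal, and
$$\mathbb E\,K_\omega(s)^2\le2\sum_{k=0}^d\big((h+1)8h\big)^k\le4(4h)^{2d}.$$

By linearity, it suffices to prove the identity for a monomial, whose value is $\chi=\mathbf 1[U\subseteq S_\omega]$ for a set $U$ of at most $d$ leaves. Let $I_U$ be the set of indices $i$ whose subtree meets $U$, so $|I_U|\le d$. Conditioned on $\mathcal A$, the variable $\chi$ depends only on labels in these subtrees. Hence $\mathbb E[\chi\prod_{i\in I}\xi_i\mid\mathcal A]=0$ unless $I\subseteq I_U$. Every subset of $I_U$ appears in the sum, and thus
$$\mathbb E[K_\omega(s)\chi]=\mathbb E\Big[\chi\prod_{i\in I_U}(1+\xi_i)\,\Big|\,\mathcal A\Big]=\mathbb E\big[\chi\,\big|\,\mathcal A,\ \omega_{u_i}=y_i\ \text{for all } i\in I_U\big].$$
Under the last conditioning, $\chi=\mathbf 1[U\subseteq\{s,\dots,2^h\}]$, as required.

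Finally, $K_\omega(s)^2$ and $K_\omega(s)\chi$ each depend on at most $(d+2)(h+1)$ labels, so independence of this order suffices. It is provided by a random polynomial of degree less than $(d+2)(h+1)$ over the field of size $2^{h+2}$, which is at least the number of nodes and at least $1/\theta$. The seed lists its coefficients. ∎

## 3. Higher-Order Smoothness of Schatten Norms

This section proves Proposition 1.3. An integral representation reduces the power function to the logarithm, where the determinant separates $X$ from $Z$.

Let $q$ be a non-integer, let $k=\lfloor q\rfloor$, and define $\psi(w)=\int_0^w\frac{y^k}{1+y}\,dy$ for $w\ge0$. This function is non-negative and increasing. By polynomial division, $\psi(w)=(-1)^k\ln(1+w)+\rho(w)$ for a polynomial $\rho$ of degree at most $k$.

**Lemma 3.1.** *There is $0<c_q<\infty$ such that every PSD $X$ satisfies*
$$\int_0^\infty\operatorname{Tr}\psi(X/u)\,u^{q-1}du=c_q\operatorname{Tr}X^q.$$

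*Proof.* It suffices to consider one eigenvalue $x>0$. Substituting $w=x/u$ gives the identity with $c_q=\int_0^\infty\psi(w)w^{-q-1}dw$. This integral converges because $k<q<k+1$, while $\psi(w)$ is $O(w^{k+1})$ near $0$ and $O(w^k\ln w)$ near infinity. ∎

*Proof of Proposition 1.3.* For integer $q$, take $P_Z(X)=\operatorname{Tr}(Z+X)^q$. Otherwise, for $u>0$ let $W_u=X^{1/2}(uI+Z)^{-1}X^{1/2}$ and
$$Q_u(X)=\operatorname{Tr}\psi\big((Z+X)/u\big)-\operatorname{Tr}\psi(W_u).$$
The matrix $W_u$ has the same eigenvalues as $(uI+Z)^{-1}X$, so
$$\det\big(I+(Z+X)/u\big)=\det(I+Z/u)\det(I+W_u).$$
It follows that
$$Q_u(X)=(-1)^k\ln\det(I+Z/u)+\operatorname{Tr}\rho\big((Z+X)/u\big)-\operatorname{Tr}\rho\big((uI+Z)^{-1}X\big),$$
which is a polynomial of degree at most $k$ in $X$.

Since $0\preceq W_u\preceq X/u$ and $\psi$ is increasing, monotonicity of eigenvalues gives $0\le\operatorname{Tr}\psi(W_u)\le\operatorname{Tr}\psi(X/u)$. By Lemma 3.1, the integral $P_Z(X)=c_q^{-1}\int_0^\infty Q_u(X)u^{q-1}du$ converges absolutely for every PSD $X$, and
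$$\operatorname{Tr}(Z+X)^q-P_Z(X)=c_q^{-1}\int_0^\infty\operatorname{Tr}\psi(W_u)\,u^{q-1}du\in[0,\operatorname{Tr}X^q].$$

It remains to see that $P_Z$ is a polynomial. Polynomials of degree at most $k$ on symmetric matrices form a finite-dimensional space, and are determined by their values on the PSD cone, which has non-empty interior. Hence there are finitely many PSD matrices $X_i$ and polynomials $f_i$ in this space such that $Q=\sum_iQ(X_i)f_i$ for every $Q$ in it. Applying this to $Q_u$ and integrating gives $P_Z=\sum_iP_Z(X_i)f_i$. ∎

## 4. The Reduction for $p\ge2$

This section proves Theorem 1.4. Start a fresh copy of the algorithm every $n$ rows, and let it read $2n$ rows. Every window is read in full by one of the two live copies. We may thus assume, here and in Section 5, that the stream has at most $2n$ rows. The window is an interval $[s,t]$, where $t$ is the current time.

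Let $q=p/2$. For a set $S$ of row indices, write
$$B_S=\sum_{j\in S}a_ja_j^\top,\qquad F(S)=\operatorname{Tr}B_S^q,\qquad F^*=F([s,t])=\|A\|_{S_p}^p .$$
It suffices to estimate $F^*$ with error $O(\epsilon F^*)$, since we can then rescale $\epsilon$ and the output. The function $F$ is monotone, and by integrality either $F(S)=0$ or $1\le F(S)\le\mathrm{poly}(n)$. For $p\ge2$ and disjoint $S,T$,
$$F(S)+F(T)\le F(S\cup T)\le\big(F(S)^{1/q}+F(T)^{1/q}\big)^q.\tag{1}$$
The first inequality is proved by pinching in [14, Section 2], and the second is the triangle inequality.

**Cutting.** To *cut a stream at threshold $x$*, run $O(\log n)$ copies of $\Lambda$ with $\eta=1$ on the current piece. The $p$-th power of their median estimates $F$ within $[F,2^pF]$. After the first row at which the estimate exceeds $x$, close the piece and start a new one.

Think of the coins as drawn in advance for every possible starting row. By a union bound over all intervals, all estimates in all the cuts below are correct with probability $0.99$. We fix coins for which this holds. Then
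$$F(\text{a piece without its last row})\le x,\qquad F(\text{a closed piece})>2^{-p}x.\tag{2}$$

**Parameters.** Let $d=\lceil q\rceil$ and $\gamma=\epsilon^q$. Set $h=\lceil\log(2n)\rceil$ for item 1 of the theorem, and $h=\lceil\log(2^p/\gamma+1)\rceil$ for item 2. In both cases $h=O(L)$. Let
$$V=4(4h)^{2d},\qquad\epsilon_0=\epsilon/\sqrt V,\qquad\ell_*=\lceil\log(1/\epsilon_0)\rceil,\qquad R_\ell=\big\lceil(\ell_*+1)4^{-\ell}/\epsilon_0^2\big\rceil .$$
Set $\beta=1/2$ if $p$ is even, and $\beta=\epsilon_0$ otherwise.

**The algorithm.** Do the following for each of $O(\log n)$ *scales* $M=1,2,4,\dots$, the last of which exceeds every possible value of $F$.

1. Cut the stream at threshold $\beta M$ into *segments*. Retain the data of only the last $\lceil2^p/\beta\rceil+2$ segments, including their endpoints.
2. Divide each segment into *blocks*, numbered $1,2,\dots$. For item 1, each row is a block. For item 2, cut the segment at threshold $\gamma M$ and store the endpoints of the blocks.
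3. When a segment opens, create $R_\ell$ independent *samples* for each level $\ell=0,\dots,\ell_*$. A sample draws a seed $\omega$ from Proposition 1.2. Its *substream* consists of the blocks of this segment whose numbers lie in $S_\omega$, followed by all rows after the segment.
4. A sample of level $\ell$ runs $\Lambda$ on its substream with accuracy $2^{-\ell}$ and, if $\ell\ge1$, also with accuracy $2^{-(\ell-1)}$. Each run is the median of $O(\log R)$ copies, where $R=\sum_\ell R_\ell$. Denote the $p$-th powers of the outputs by $Y_\ell$ and $Y_{\ell-1}$, with $Y_{-1}=0$.

In item 2, all blocks of a segment except the last are closed and avoid the segment's last row. By (1) and (2), a segment therefore has at most $2^p\beta/\gamma+1\le2^h$ blocks. The algorithm aborts if it ever has more.

To answer a query, take the smallest scale $M$ at which the segment containing $s$ is retained. Let $i$ be the number of the block containing $s$. Using the samples of this segment, output
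$$\hat F=\sum_{\ell=0}^{\ell_*}\frac1{R_\ell}\sum_{\text{samples of level }\ell}K_\omega(i)\,(Y_\ell-Y_{\ell-1}).$$

The analysis uses two lemmas. The first controls the expired rows. Let $s_0$ and $s_1$ be the first rows of the chosen segment and block, respectively.

**Lemma 4.1.** *The scale $M$ exists. If $F^*=0$, then all rows in $[s_0,t]$ are zero. Otherwise $M\le2F^*$, and*
$$F([s_0,t])\le3^qF^*,\qquad F^*\le F([s_1,t])\le(1+O(\epsilon))F^*.$$

*Proof.* At any scale that is at least $F^*$, (1) and (2) show that the window contains at most $2^p/\beta$ closed segments. It meets at most two more, so the segment containing $s$ is retained. Thus $M\le\max\{1,2F^*\}$.

By (2), $F([s_0,s))\le\beta M$ and $F([s_1,s))\le\gamma M$. If $F^*=0$, then $\beta M<1$, so $F([s_0,s))=0$. Otherwise, (1) gives $F([s_0,t])\le(1+(2\beta)^{1/q})^qF^*$ and $F([s_1,t])\le(1+2^{1/q}\epsilon)^qF^*$. ∎

The second lemma shows that exact evaluations of $F$ would give a nearly unbiased estimate. Let $D_1,\dots,D_r$ be the blocks of the chosen segment at time $t$, and let $Z$ be the Gram matrix of the rows after it. For $\lambda\in\{0,1\}^{2^h}$, define
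$$\Phi(\lambda)=\operatorname{Tr}\Big(Z+\sum_{j\le r}\lambda_jB_{D_j}\Big)^q .$$
Then $\Phi_\omega:=\Phi(\mathbf 1_{S_\omega})$ is the value of $F$ on the substream of a sample with seed $\omega$. Also, $\Phi(\mathbf 1_{\{i,\dots,2^h\}})=F([s_1,t])$.

**Lemma 4.2.** $\big|\mathbb E[K_\omega(i)\Phi_\omega]-F^*\big|=O(\epsilon F^*)$.

*Proof.* By Lemma 4.1 we may assume $F^*>0$, and it suffices to compare the expectation with $F([s_1,t])$. For even $p$, the function $\Phi$ is a polynomial of degree at most $d$, so the two are equal by Proposition 1.2.

For other $p$, we treat the last block separately, since its last row may be large. Let $X(\lambda)=\sum_{j<r}\lambda_jB_{D_j}$, which satisfies $\operatorname{Tr}X(\lambda)^q\le\beta M$ by (2). Define
$$P(\lambda)=(1-\lambda_r)\,P_Z(X(\lambda))+\lambda_r\,P_{Z+B_{D_r}}(X(\lambda)).$$
By Proposition 1.3, $P$ has degree at most $\lfloor q\rfloor+1=d$, and $|\Phi-P|\le\beta M$ on $\{0,1\}^{2^h}$. Apply Proposition 1.2 to $P$ and use $\mathbb E|K_\omega(i)|\le\sqrt V$ to get
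$$\big|\mathbb E[K_\omega(i)\Phi_\omega]-F([s_1,t])\big|\le(\sqrt V+1)\beta M=O(\epsilon F^*).\qquad∎$$

*Proof of Theorem 1.4.* A successful run with accuracy $2^{-\ell}$ has $Y_\ell\in[\Phi_\omega,(1+2^{-\ell})^p\Phi_\omega]$. For the analysis, move each output to the nearest point of its interval. With probability $0.99$, all of the at most $2R$ runs used by the query succeed, and this changes nothing. By Lemma 4.1, $\Phi_\omega\le3^qF^*$, so the modified outputs always satisfy
$$|Y_\ell-\Phi_\omega|=O(2^{-\ell}F^*),\qquad|Y_\ell-Y_{\ell-1}|=O(2^{-\ell}F^*)\qquad(\ell\ge0).$$

The pair $(\omega,Y_\ell)$ has the same distribution in levels $\ell$ and $\ell+1$. The expectation of $\hat F$ therefore telescopes, and by Lemma 4.2,
$$\mathbb E\hat F=\mathbb E[K_\omega(i)Y_{\ell_*}]=\mathbb E[K_\omega(i)\Phi_\omega]\pm O(\sqrt V\epsilon_0F^*)=F^*\pm O(\epsilon F^*).$$
The samples are independent, so
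$$\operatorname{Var}\hat F\le\sum_{\ell=0}^{\ell_*}\frac{V\cdot O\big(4^{-\ell}(F^*)^2\big)}{R_\ell}=O\big(V\epsilon_0^2(F^*)^2\big)=O\big((\epsilon F^*)^2\big).$$
By Chebyshev's inequality and a union bound, the error is $O(\epsilon F^*)$ with probability at least $0.9$.

For the space bound, note that $h$, $\ell_*$ and $\log R$ are all $O(L)$. Since $2^{-\ell}\ge\epsilon_0/2$, we have $R_\ell=O(L4^{-\ell}/\epsilon_0^2)$. Hence $R_\ell\,g(\eta)=O(L\,g^*(\epsilon_0/2))$ for each accuracy $\eta$ used in level $\ell$. The samples of one segment, with their seeds, thus take $L^{O(1)}g^*(\epsilon_0/2)$ bits.

There are $O(\beta^{-1}\log n)=O(\kappa L^d\log n)$ retained segments, and the endpoints of each take $O(\log n)$ bits. The cutting takes $O(g(1)\log^2n)$ bits. In item 2, the endpoints of the blocks add $O((1/\gamma+1/\beta)\log^2n)$ bits. Since $\epsilon_0=\Omega(\epsilon/L^d)$, both bounds follow. ∎

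## 5. A Direct Algorithm for All $p>0$

This section proves Theorem 1.6. We maintain a constant-factor spectral approximation of the window, expand the norm in a Taylor series around it, and estimate each term using independent row samples. The sampling is based on the reverse online leverage scores of Braverman et al. [3], which build on [6]. Evaluating a Taylor polynomial at independent estimates is an idea used by Ganguly [10] for frequency moments.

We ignore zero rows and write $\|\cdot\|$ for the operator norm. Set
$$c=\min\{q,1\},\qquad\mu=(\epsilon/m)^{1/c},\qquad H_{j,t}=\mu I+B_{[j,t]},\qquad H=H_{s,t}.$$
Storing the index of the last non-zero row detects the case $F^*=0$, so assume $F^*\ge1$. Then $F^*\le\operatorname{Tr}H^q\le(1+O(\epsilon))F^*$, by subadditivity of $x^q$ for $q\le1$ and by Minkowski's inequality for $q\ge1$. It thus suffices to estimate $\operatorname{Tr}H^q$.

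We use the matrix Bernstein inequality [16, Theorem 1.4] in the following form. Suppose $G\succ0$ and $\sum_jv_jv_j^\top\preceq G$. Let $\chi_j$ be independent Bernoulli variables with means $\pi_j\ge\min\{1,r\,v_j^\top G^{-1}v_j\}$. Then
$$\Pr\Big[\Big\|\sum_j\Big(\frac{\chi_j}{\pi_j}-1\Big)G^{-1/2}v_jv_j^\top G^{-1/2}\Big\|\ge x\Big]\le2m\exp\Big(-\frac{rx^2/2}{1+x/3}\Big).\tag{3}$$
Indeed, each summand and the sum of their expected squares have norm at most $1/r$.

We need three lemmas. The first bounds the number of sampled rows.

**Lemma 5.1.** *Let $v_1,\dots,v_t\in\mathbb R^m$ have norms at most $\mathrm{poly}(n)$, where $t\le2n$. Let $G_j=\nu I+\sum_{i\ge j}v_iv_i^\top$ with $\nu\ge1/\mathrm{poly}(n)$. Then*
$$\sum_jv_j^\top G_j^{-1}v_j=O(m\log n),\qquad\sum_j\frac{v_j^\top G_j^{c-1}v_j}{\operatorname{Tr}G_j^c}=O(\log n).$$

*Proof.* For a smooth concave function $\varphi$, the map $G\mapsto\operatorname{Tr}\varphi(G)$ is concave, so
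$$v_j^\top\varphi'(G_j)v_j\le\operatorname{Tr}\varphi(G_j)-\operatorname{Tr}\varphi(G_{j+1}).$$
Taking $\varphi=\ln$ and telescoping gives the first bound. Taking $\varphi(x)=x^c$ and using $1-1/y\le\ln y$, the $j$-th term of the second sum is at most $\frac1c\ln(\operatorname{Tr}G_j^c/\operatorname{Tr}G_{j+1}^c)$, which also telescopes. ∎

The second lemma is essentially from [3]. We include a proof because we need it for all suffixes and with the term $\mu I$.

**Lemma 5.2.** *There is an algorithm using $\tilde O(m^2)$ bits that, with probability $0.99$, provides at every time $t$ and for every $j\le t$ a matrix $\tilde H_{j,t}$ with $0.99H_{j,t}\preceq\tilde H_{j,t}\preceq1.01H_{j,t}$.*

*Proof.* Let $\nu=\mu/(2n)$. Call weights $w_j\ge0$ on an interval *$\alpha$-good* if every suffix $S$ of the interval satisfies
$$e^{-\alpha}\big(|S|\nu I+B_S\big)\preceq|S|\nu I+\sum_{j\in S}w_ja_ja_j^\top\preceq e^{\alpha}\big(|S|\nu I+B_S\big).$$
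Unit weights are $0$-good, and concatenating adjacent intervals preserves $\alpha$-goodness.

To *reduce* $\alpha$-good weights, where $\alpha\le1$, set $v_j=\sqrt{w_j}a_j$ and define $G_j$ as in Lemma 5.1. Keep row $j$ with probability $\min\{1,r\,v_j^\top G_j^{-1}v_j\}$, rounded up to a power of two, and divide its weight by that probability. Here $r$ is a large constant times $\log^3n$.

For every suffix $S\ni j$, the middle matrix above dominates $G_j$. By (3) and a union bound over suffixes, the new weights are $(\alpha+\frac1{500\log(2n)})$-good with probability $1-n^{-3}$. By Lemma 5.1 and a Chernoff bound, $O(m\log^4n)$ rows survive with the same probability.

Maintain weights on the maximal dyadic intervals of $[1,t]$, and reduce whenever two of them merge. There are $O(\log n)$ such intervals and at most $\log(2n)$ levels of merging, so their concatenation is $\frac1{500}$-good. Since $|S|\nu\le\mu$, we can output $\tilde H_{j,t}=\mu I+\sum_{i\ge j}w_ia_ia_i^\top$. ∎

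The third lemma bounds the Taylor coefficients, with no dependence on the condition number.

**Lemma 5.3.** *Let $G\succ0$. There are symmetric $k$-linear real forms $T_k$ on real symmetric matrices such that, for $\|E\|<1$,*
$$\Psi(E):=\operatorname{Tr}\big(G^{1/2}(I+E)G^{1/2}\big)^q=\sum_{k\ge0}T_k(E,\dots,E).$$
*Moreover, for all $k\ge1$, $a\in\mathbb R^m$ and $b=G^{-1/2}a$,*
$$|T_k(E_1,\dots,E_k)|\le2^qe^k\operatorname{Tr}G^q\prod_{i\le k}\|E_i\|,\tag{4}$$
$$|T_k(E_1,\dots,E_{k-1},bb^\top)|\le O(1)\,(2e)^k\,\|G\|^{q-c}\,a^\top G^{c-1}a\prod_{i<k}\|E_i\|.\tag{5}$$

*Proof.* Let $E$ be a complex matrix with $\|E\|<1$, and let $Z=G^{1/2}(I+E)G^{1/2}$. The Hermitian part of $Z$ is positive definite, so its spectrum lies in the open right half-plane. Thus $\Psi$, defined by the principal power, is holomorphic on this ball. Let $T_k=D^k\Psi(0)/k!$.

The matrix $Z$ is similar to $(I+E)G$, whose singular values are at most twice those of $G$. Weyl's inequality $\sum_i|\lambda_i|^q\le\sum_i\sigma_i^q$, valid for all $q>0$ [1, Section II.3], gives $|\Psi|\le2^q\operatorname{Tr}G^q$. Now $k!\,T_k(E_1,\dots,E_k)$ is the derivative $\partial_{z_1}\cdots\partial_{z_k}\Psi(\sum_iz_iE_i)$ at $0$. Cauchy's estimate on the polydisc $|z_i|<1/(k\|E_i\|)$ gives (4), since $k^k/k!\le e^k$.

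The derivative of $\Psi$ at $E$ in direction $bb^\top$ is $q\,a^\top Z^{q-1}a$. We claim that for $\|E\|\le\frac12$,
$$|a^\top Z^{q-1}a|=O\big(\|G\|^{q-c}\,a^\top G^{c-1}a\big).$$
Cauchy's estimate in the other $k-1$ variables, with radii $1/(2k\|E_i\|)$, then gives (5).

For $u>0$ we can write $uI+Z=(uI+G)^{1/2}(I+E')(uI+G)^{1/2}$ with $\|E'\|\le\frac12$. Hence
$$|a^\top(uI+Z)^{-1}a|\le2a^\top(uI+G)^{-1}a,\qquad\|(uI+Z)^{-1}\|\le2/u.$$
For $0<\alpha<1$, we have the standard formula
$$Z^{\alpha-1}=\frac{\sin\pi\alpha}{\pi}\int_0^\infty(uI+Z)^{-1}u^{\alpha-1}du.$$
If $q<1$, the claim follows by taking $\alpha=q$. If $q\ge1$, multiply the formula by $Z$ and use $\|Z(uI+Z)^{-1}\|\le3\min\{1,\|G\|/u\}$ to get $\|Z^\alpha\|=O(\|G\|^\alpha)$ for fixed $\alpha$. Together with $\|Z\|\le\frac32\|G\|$, this yields $\|Z^{q-1}\|=O(\|G\|^{q-1})$, and the claim follows. ∎

*Proof of Theorem 1.6.* Run the algorithm of Lemma 5.2, and fix coins for which it succeeds. Let $r$ be a large constant times $\log n$, let $N=\epsilon^{-2}m^{1-c/q}$, and define the score
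$$\tau(a,G)=r\,a^\top G^{-1}a+N\,\frac{a^\top G^{c-1}a}{\operatorname{Tr}G^c}.$$
It is homogeneous of degree $-1$ in $G$. It is also non-increasing in the PSD order, because $x^{-\alpha}$ is operator decreasing for $0\le\alpha\le1$ [1, Chapter V].

*Sampling.* Let $\pi_j(t)$ be $\min\{1,\min_{j\le t'\le t}2\tau(a_j,\tilde H_{j,t'})\}$, rounded up to a power of two. Maintain $k_*=\lceil\log(1/\epsilon)\rceil$ independent samples, each holding row $j$ independently with probability $\pi_j(t)$. A stored row carries its index and probability. When its probability drops from $\pi$ to $\pi'$, it is kept with probability $\pi'/\pi$.

We have $\pi_j(t)\le8\tau(a_j,H_{j,t})$. By Lemma 5.1 and a Chernoff bound, with probability $0.99$ every sample has $O((rm+N)\log n)$ rows at all times, and otherwise we abort. The space is therefore $\tilde O(m^2+mN)$, as claimed. For a row $j$ in the window and $j\le t'\le t$, we have $\tilde H_{j,t'}\preceq2H$, so
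$$\pi_j:=\pi_j(t)\ge\min\{1,\tau(a_j,H)\}.\tag{6}$$

*The estimate.* At query time let $G=\tilde H_{s,t}$, and note that $\operatorname{Tr}G^q=O(F^*)$. Let $\hat H_i=\mu I+\sum_ja_ja_j^\top/\pi_j$, where the sum is over the window rows in sample $i$. Set $E_i=G^{-1/2}\hat H_iG^{-1/2}-I$, and output
$$\hat F=\sum_{k=0}^{k_*}T_k(E_1,\dots,E_k).$$
The $E_i$ are independent and identically distributed. Their mean is $\bar E=G^{-1/2}HG^{-1/2}-I$, which has norm at most $1/99$. Integrating (3), which applies by (6), gives $\mathbb E\|E_i\|^2\le1/100$ when the constant in $r$ is large enough.

By multilinearity, $\mathbb E\hat F=\sum_{k\le k_*}T_k(\bar E,\dots,\bar E)$. By (4), this differs from $\Psi(\bar E)=\operatorname{Tr}H^q$ by at most $O(F^*)\sum_{k>k_*}(e/99)^k=O(\epsilon F^*)$.

*Variance.* Fix $k\ge1$ and condition on $E_1,\dots,E_{k-1}$. For rows $j$ in the window, write
$$b_j=G^{-1/2}a_j,\qquad y_j=T_k(E_1,\dots,E_{k-1},b_jb_j^\top),\qquad\rho=\prod_{i<k}\|E_i\|.$$
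The conditional variance of $T_k(E_1,\dots,E_k)$ is at most $\sum_{j:\pi_j<1}y_j^2/\pi_j$. Since $\sum_jb_jb_j^\top\preceq2I$, applying (4) with last argument $\sum_j\operatorname{sign}(y_j)b_jb_j^\top$ gives
$$\sum_j|y_j|=O(e^k\rho F^*).$$
If $\pi_j<1$, then $\pi_j\ge\frac12\tau(a_j,G)$ by (6) and $H\preceq2G$. So (5) gives
$$\frac{|y_j|}{\pi_j}=O\Big((2e)^k\rho\,\frac{\|G\|^{q-c}\operatorname{Tr}G^c}{N}\Big)=O\big((2e)^k\rho\,\epsilon^2F^*\big),$$
where we used $\|G\|^{q-c}\operatorname{Tr}G^c\le m^{1-c/q}\operatorname{Tr}G^q$, a consequence of Hölder's inequality. The conditional variance is thus $O((2e^2)^k\rho^2(\epsilon F^*)^2)$.

The Efron–Stein inequality bounds the variance of a function of independent arguments by the sum of its expected variances in each argument. By symmetry of $T_k$ and $\mathbb E\rho^2\le100^{-(k-1)}$,
$$\operatorname{Var}T_k(E_1,\dots,E_k)=O\big(k\,(2e^2/100)^k(\epsilon F^*)^2\big).$$
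As $2e^2<100$, the standard deviations sum to $O(\epsilon F^*)$. By Chebyshev's inequality and a union bound, $|\hat F-F^*|=O(\epsilon F^*)$ with probability at least $0.9$.

*Precision.* The stored data consists of input rows, indices and powers of two. The scores are needed only within a constant factor. The values of $T_k$ are needed only to additive error $1/\mathrm{poly}(n)$, and can be computed as $k$-fold finite differences of $\Psi$, with error controlled by (4). Both computations reduce to diagonalizing symmetric $m\times m$ matrices with $\log^{O(1)}n$ bits of precision, which fits in $\tilde O(m^2)$ bits. ∎
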